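# A Dichotomy for the Safety Horizon in Learning-based Model Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based model predictive control stays safe by holding a trajectory that returns the system to a safe set within $T$ steps. We ask how large $T$ must be. We consider smooth deterministic nonlinear systems with stabilizable linearizations, compact and regular but possibly nonconvex constraints, and an equilibrium inside the constraints. Plans start from and return to this equilibrium and may have any length. Exactly one of two cases occurs. If the system has no bounded abnormal multiplier, a task-agnostic safety filter with $T=O(\log(1/\varepsilon))$ follows every $\varepsilon$-accurate plan to within $O(\varepsilon)$ under model errors of size $\varepsilon$. Otherwise, some plan and errors force a deviation $\Omega(\sqrt\varepsilon)$ on every safe controller, even a clairvoyant one. In the first case we also obtain a safe reinforcement learning algorithm. It requires a model error whose size and Lipschitz constant are below a fixed threshold, and globally solved planning problems. For the squared exponential kernel and $T=O(\log N)$, its regret over $N$ steps is $\tilde O(\sqrt N)$ against the best safe trajectory that eventually returns. Examples show that a logarithmic safety horizon can be necessary, and that the performance horizon may have to be exponentially longer.

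## I. Introduction

A controller that learns on a physical system has to respect constraints while its model is still inaccurate. Koller et al. [1] achieve this with a model predictive control (MPC) scheme that plans two trajectories. A *performance trajectory* of length $H$ pursues the task. A *safety trajectory* of length $T$ certifies that the system can still be brought to a safe set.

They prove that the scheme is safe, but not what its safety costs. In their experiments, the results depend strongly and non-monotonically on $T$. They argue informally that safety needs less look-ahead than performance, suggest adapting $T$ during learning, and leave the losses from switching between the two trajectories to future work. These questions are delicate because good trajectories press against the constraints, where the time needed to return can be unbounded.

In this paper, we determine when a short safety horizon is enough. We treat smooth nonlinear systems with regular compact constraints and an interior equilibrium (Assumption 1), whose linearizations are stabilizable (Assumption 4). The answer depends on one qualitative property of the prior model and the constraints. We call a system *normal* if Pontryagin's conditions with zero cost have no bounded nonzero solution along the trajectories that plans can approach.

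* **Dichotomy (Theorem 12).** In a normal system, a model error $\varepsilon$ costs a deviation $O(\varepsilon)$ from the plan, and a safety horizon $O(\log(1/\varepsilon))$ achieves this. In every other system it costs $\Omega(\sqrt\varepsilon)$ for some plan, whatever the horizon. So if unlimited foresight can achieve deviation $o(\sqrt\varepsilon)$, then logarithmic foresight achieves $O(\varepsilon)$.
* **Safe reinforcement learning (Theorem 14).** Suppose that the system is normal, that the model error is small in size and Lipschitz constant, and that it has bounded norm in a reproducing kernel Hilbert space (RKHS). With globally solved planning problems, the loss per step is $O(\rho^T+1/H)$ plus a learning term, where $\rho<1$. The benchmark needs no constraint margin and no bound on its return time.
* **Scope and sharpness (Sec. IX).** Stabilizable linear systems with convex constraints are normal. So are fully actuated robots among obstacles, if they can hold against gravity and adjust their sampling period. The inverted pendulum is normal for every torque limit except one. Neither the exponential form of $\rho^T$ nor, for time-varying costs, the term $1/H$ can be improved in general.

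*Outline.* Sec. II reviews earlier results, and Secs. III and IV fix the setting and tools. Sec. V turns normality into bounds that are uniform over all plans. Sec. VI builds the safety filter and proves the dichotomy, and Sec. VII adds learning. Sec. VIII discusses implementation and limitations, Sec. IX works out examples, and Sec. X concludes.

## II. Related Work

One line of work separates safety from the task. Predictive safety filters [2] correct a proposed input so that a return trajectory exists, and recent variants learn the cost of future corrections [3]. An example in [1] shows that this separation can fail when the planner ignores the constraints. We keep the separation. Our planner respects the static constraints and pays for violating the dynamics, but it handles no tubes, margins or $T$-step return trajectories.

A second line proves that safe learners become near-optimal. The closest result is due to Prajapat et al. [4], who learn Gaussian process (GP) dynamics under hard constraints without resets. They compete with policies that return within a fixed horizon, keep a margin, and are connected to already certified policies. Their tolerances involve powers of a Lipschitz constant up to the horizon. The methods in [5], [6] are episodic and constrain expected costs. Hutchinson et al. [7] obtain $\tilde O(\sqrt N)$ regret for linear systems with chance constraints by scaling back an optimistic policy. These works allow process noise, which Theorem 14 does not, and they do not impose our threshold on the initial model error. They do not bound the loss caused by a finite return horizon.

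For linear systems with convex constraints, the $T$-step backward reachable sets of a suitable invariant set converge exponentially fast [8], [9]. This is the closest precedent for our horizon bound, and its proof uses linearity and convexity. For nonlinear MPC, exponential bounds are known under uniform regularity and second-order conditions near an optimal trajectory [10], [11]. Our condition involves no cost, allows linearly dependent active constraints, and is also necessary.

Our methods come from two other areas. For a fixed system of inequalities, the absence of abnormal multipliers gives Lipschitz stability [12]. Neighboring feasible trajectory theorems give related estimates on finite intervals under a pointwise inward condition [13]. For uncontrolled dynamics, the absence of bounded solutions gives exponential estimates [14], [15], and Lipschitz or sufficiently strong Hölder shadowing implies structural stability [16], [17]. Theorem 12 is an analogue of these shadowing results for systems with inputs and inequality constraints, in which the shadowing must be causal. Our plans are controlled chains in the sense of [18].

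## III. Problem Statement

As in [1], we write $z_t=(x_t,u_t)\in\mathbb R^{p+q}$ and consider
$$x_{t+1}=f(z_t)=h(z_t)+g(z_t),\qquad x_0=0,\tag{1}$$
where the prior model $h$ is known and the error $g$ is not. The state is available for feedback, while the statistical model is trained on noisy measurements. Unmarked norms are Euclidean. The state and input constraints are
$$\mathcal Z=\{z:\ \varphi_i(z)\le0,\ i=1,\dots,m\}.$$

**Assumption 1.** The functions $h$ and $\varphi_i$ have locally Lipschitz derivatives, $\mathcal Z$ is compact, $h(0)=0$, and $\varphi_i(0)<0$ for all $i$. At no point of $\mathcal Z$ is zero a convex combination of the gradients of the active constraints. The safe set $\mathcal X_{\rm safe}$ contains the closed ball of radius $r_0>0$ about the origin.

The gradient condition holds for polytopes with the origin in their interior. We fix $L\ge1$ that bounds the first derivatives of $h$ and $\varphi_i$, and the Lipschitz constants of these derivatives, on a ball containing all points within distance one of $\mathcal Z$.

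**Definition 2.** A controller is *safe* if $z_t\in\mathcal Z$ for all $t$. It has *safety horizon* $T$ if, at every time $t$, it holds a feedback strategy that starts with the applied input, keeps $z_t,\dots,z_{t+T-1}$ in $\mathcal Z$, and achieves $x_{t+T}\in\mathcal X_{\rm safe}$. The strategy must work for every model error allowed by the controller's error bounds, including the true one.

Performance trajectories take values in a compact set $\mathcal Z_0\subseteq\mathcal Z$ that contains the origin. The reader may take $\mathcal Z_0=\mathcal Z$, as we do in all examples except Example 17.

**Definition 3.** An *$\eta$-plan* is a sequence $\bar z_t=(\bar x_t,\bar u_t)\in\mathcal Z_0$, $t\in\mathbb Z$, that vanishes for all $t\le0$ and for infinitely many $t>0$, and whose *defects* satisfy $\|\bar x_{t+1}-h(\bar z_t)\|\le\eta$. It *rests until $T$* if it vanishes for $t\le T$. We write $\mathcal P_\eta$ for the closure, under pointwise convergence, of the set of all time shifts of $\eta$-plans. The elements of $\mathcal P_0=\bigcap_{\eta>0}\mathcal P_\eta$ are the *limit trajectories*.

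The sets $\mathcal P_\eta$ are compact, nested and shift-invariant. Limit trajectories are exact two-sided trajectories of $h$ in $\mathcal Z_0$, and they may stay on the boundary of $\mathcal Z$ forever.

Along a sequence $z$, let $J_t$ be the Jacobian of $h$ at $z_t$, and let $E=[I\ \ 0]$ extract the state. For $v_t\in\mathbb R^{p+q}$ we set
$$(\mathcal Dv)_t=Ev_{t+1}-J_tv_t,$$
so that $\mathcal Dv=0$ is the linearized system.

**Assumption 4.** For every limit trajectory and every $\xi\in\mathbb R^p$, the linearized system has a solution $(e_t)_{t\ge0}$ with $Ee_0=\xi$ and $Ee_t\to0$.

Finally, a task is a fixed sequence of 1-Lipschitz costs $c_t:\mathcal Z\to\mathbb R$, which need not be convex. We measure performance by the regret
$$R_N=\sum_{t<N}c_t(z_t)-\inf_{z^\circ}\sum_{t<N}c_t(z_t^\circ).\tag{2}$$
The infimum is over all trajectories of the true system (1) in $\mathcal Z_0$ that reach $\mathcal X_{\rm safe}$ at some time $t\ge N$. This benchmark knows the dynamics and all costs, and its safety horizon is unlimited.

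## IV. Background

### A. Abnormal multipliers

Given $\lambda_t\in\mathbb R^p$ and $\nu_t\in\mathbb R^m$, define the adjoint residual along $z$ by
$$r_t=J_t^\top\lambda_t-E^\top\lambda_{t-1}+\sum_i\nu_{t,i}\nabla\varphi_i(z_t).$$
For every sequence $v$, telescoping gives
$$\sum_{t=j}^k\Big[\lambda_t^\top(\mathcal Dv)_t-\sum_i\nu_{t,i}\nabla\varphi_i(z_t)^\top v_t+r_t^\top v_t\Big]=\lambda_k^\top Ev_{k+1}-\lambda_{j-1}^\top Ev_j.\tag{3}$$

**Definition 5.** A *bounded abnormal multiplier* along a limit trajectory $z$ is a bounded nonzero sequence $(\lambda_t,\nu_t)_{t\in\mathbb Z}$ with $r_t=0$, $\nu_t\ge0$, and $\nu_{t,i}=0$ whenever $\varphi_i(z_t)<0$. The system is *normal* if no limit trajectory has such a multiplier.

By Assumption 1 and compactness, convex combinations of active gradients are bounded away from zero on $\mathcal Z$. Hence there is a constant $Q$ such that every abnormal multiplier satisfies
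$$\|\nu_t\|_1\le Q(\|\lambda_{t-1}\|+\|\lambda_t\|).\tag{4}$$
In particular, $\lambda\ne0$.

### B. Gaussian processes

Let $\mathsf k$ be a continuous kernel with $\mathsf k(z,z)\le1$. After measuring $g$ at $z_0,\dots,z_{n-1}$, we denote the Gram matrix by $K_n$. We write $\mu_{n,j}$ and $\sigma_n$ for the GP posterior mean of $g_j$ and the posterior standard deviation, both computed with noise parameter one. Let $I_n=\frac12\log\det(I+K_n)$, and let $\gamma_n$ be its maximum over $n$ points of $\mathcal Z$.

**Lemma 6** ([19, Theorem 3.11] with a union bound). *Suppose that each $g_j$ has RKHS norm at most $B$, and that each coordinate of the measurement noise is conditionally $R$-sub-Gaussian. With probability at least $1-\delta$, for all $n$, $j$ and $z$,*
$$|g_j(z)-\mu_{n,j}(z)|\le\beta_n\sigma_n(z),\qquad \beta_n=B+R\sqrt{2I_n+2\log(p/\delta)}.$$

## V. Uniform Corrections of Plans

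To follow a plan safely, we need to reject errors, move away from the constraints, and return to the origin. We now show that all three are possible with constants that do not depend on the plan. Assumptions 1 and 4 hold throughout this section.

### A. Rejecting errors

**Lemma 7.** *There are $\eta_2>0$, $n_2\in\mathbb N$, $M\ge1$ and $a\in(0,1)$ with the following property. For all $\bar z\in\mathcal P_{\eta_2}$, $k\in\mathbb Z$ and $\xi\in\mathbb R^p$, the linearized system along $\bar z$ has a solution $(e_t)_{t\ge k}$ with*
$$Ee_k=\xi,\qquad\|e_t\|\le Ma^{t-k}\|\xi\|.$$
*Moreover, $e_t$ is determined by $\xi$ and $\bar z_k,\dots,\bar z_{t+n_2}$. We call $e$ the response to $\xi$ at time $k$.*

*Proof.* Let $S$ be the unit sphere in $\mathbb R^p$. For each $(z,\xi)\in\mathcal P_0\times S$, some finite input sequence brings the linearized state to norm less than $1/2$. The same inputs work on an open neighborhood of $(z,\xi)$. Finitely many such neighborhoods cover $\mathcal P_0\times S$. Since the compact sets $\mathcal P_\eta$ decrease to $\mathcal P_0$, they also cover $\mathcal P_{\eta_2}\times S$ for some $\eta_2>0$.

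We thus have a finite list of input sequences, of lengths at most $n_2$. Scale them by the norm of the current state, apply the first one that halves this norm, and repeat. Each choice uses at most the next $n_2$ Jacobians. Within a round, $\|e_t\|$ is at most a constant times the norm of the round's initial state. At least $\lfloor(t-k)/n_2\rfloor$ rounds are complete at time $t$, so we can take $a=2^{-1/n_2}$. ∎

### B. Moving away from the constraints

An *inward variation* along a limit trajectory $z$ is a bounded two-sided solution of $\mathcal Dv=0$ with $\nabla\varphi_i(z_t)^\top v_t\le-1$ whenever $\varphi_i(z_t)=0$. The next lemma is the key step. It uses the fact that the sign conditions on a multiplier survive multiplication by positive weights.

**Lemma 8.** *If the system is normal, there are $\eta_1,V>0$ such that along every $\bar z\in\mathcal P_{\eta_1}$ there is a sequence $v$ with*
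$$\|v_t\|\le V,\qquad(\mathcal Dv)_t=0,\qquad\nabla\varphi_i(\bar z_t)^\top v_t\le-1\ \text{ whenever }\varphi_i(\bar z_t)\ge-\eta_1.\tag{5}$$

*Proof.* Call $(\lambda,\nu)$ *$\eta$-admissible* along $\bar z$ if it has finite support, $\nu\ge0$, and $\nu_{t,i}=0$ whenever $\varphi_i(\bar z_t)<-\eta$. Put $m_t=\|\lambda_t\|+\|\nu_t\|_1$.

*Step 1: a bound on the maximum.* We claim that there are $\eta_1,C_1>0$ such that every $\eta_1$-admissible pair along every $\bar z\in\mathcal P_{\eta_1}$ satisfies
$$\max_tm_t\le C_1\max_t\|r_t\|.\tag{6}$$
Otherwise, for each $j$ there is a counterexample with $\eta_1=1/j$ and $C_1=j$. After shifting and scaling, it has $m_0=\max_tm_t=1$ and $\|r_t\|\le1/j$. A subsequence converges pointwise to a limit trajectory $z$ and a bounded pair $(\lambda,\nu)$ with $m_0=1$, $r=0$ and $\nu\ge0$. If $\nu_{t,i}>0$ in the limit, then $\varphi_i(z_t)=0$. This contradicts normality.

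*Step 2: a bound on the sum.* Choose $\alpha>0$ with $C_1(e^\alpha-1)\le1/2$. Fix $k$ and let $\chi_t=e^{-\alpha|t-k|}$. If $(\lambda,\nu)$ is admissible, so is $(\chi_t\lambda_t,\chi_t\nu_t)_t$. Its residual is
$$\chi_tr_t+(\chi_t-\chi_{t-1})E^\top\lambda_{t-1}.$$
The second term has norm at most $(e^\alpha-1)\chi_{t-1}m_{t-1}$. We apply (6) and absorb this term on the left, which gives
$$m_k\le\max_t\chi_tm_t\le2C_1\sum_te^{-\alpha|t-k|}\|r_t\|.$$
Summing over $k$, with $V=2C_1\sum_{j\in\mathbb Z}e^{-\alpha|j|}$, we obtain
$$\sum_tm_t\le V\sum_t\|r_t\|.\tag{7}$$

*Step 3: duality.* Fix $n$ and consider the compact convex set of all $(v_t)_{-n\le t\le n+1}$ with $\|v_t\|\le V$. Map it affinely to the list of all $-(\mathcal Dv)_t$ and $1+\nabla\varphi_i(\bar z_t)^\top v_t$, where $|t|\le n$ and $\varphi_i(\bar z_t)\ge-\eta_1$.

Suppose that no element satisfies (5) for all $|t|\le n$. Then the image misses the closed cone in which the entries of the first kind vanish and those of the second kind are nonpositive. Strict separation yields an admissible pair, supported in $|t|\le n$, such that all these $v$ satisfy
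$$0<\sum_t\Big[-\lambda_t^\top(\mathcal Dv)_t+\sum_i\nu_{t,i}\big(1+\nabla\varphi_i(\bar z_t)^\top v_t\big)\Big]=\sum_t\|\nu_t\|_1+\sum_tr_t^\top v_t.$$
The equality is (3). Choosing $v_t=-Vr_t/\|r_t\|$ where $r_t\ne0$ contradicts (7). So (5) is solvable on every finite interval, and a pointwise limit solves it on $\mathbb Z$. ∎

This also gives a practical test for normality.

**Corollary 9.** *The system is normal if and only if every limit trajectory has an inward variation.*

*Proof.* Lemma 8 gives one direction. For the other, suppose that a limit trajectory has both an inward variation $v$ and a bounded abnormal multiplier. By (3),
$$\sum_{t=j}^k\|\nu_t\|_1\le(\|\lambda_{j-1}\|+\|\lambda_k\|)\sup_t\|v_t\|,\tag{8}$$
so $\nu$ is summable. Next, apply (3) to the responses to unit vectors at time $j$, and let $k\to\infty$. This gives
$$\|\lambda_{j-1}\|\le LM\sum_{t\ge j}a^{t-j}\|\nu_t\|_1.$$
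Thus $\lambda$ is summable and tends to zero in both directions. Now (8) forces $\nu=0$, and the last display forces $\lambda=0$, a contradiction. ∎

### C. Returning to the origin

**Lemma 10.** *For each $\eta>0$ there is $n_0(\eta)$ such that every point of every $\eta$-plan can be joined to the origin, and the origin to it, by exactly $n_0(\eta)$ steps in $\mathcal Z_0$ with defects at most $2\eta$.*

*Proof.* Take a segment $\zeta_0,\dots,\zeta_l$ of the plan with the required endpoints. Starting at index $0$, jump from an index $i<l$ to the largest $j\le l$ with $\|E\zeta_j-h(\zeta_i)\|\le2\eta$. Since $i+1$ qualifies, we eventually reach $l$.

If $i<i'<l$ are both visited, then $\|h(\zeta_i)-h(\zeta_{i'})\|>\eta$, because otherwise $i'+1$ would have qualified at $i$. The number of jumps is therefore at most the $\eta$-packing number of $h(\mathcal Z_0)$. We pad the sequence to this length by waiting at the origin. ∎

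## VI. Safe Model Predictive Control with a Short Horizon

We now build a safety filter for normal systems. It displaces the plan along an inward variation by an amount $\theta_t$, and uses the resulting margin to reject errors. The margin can change by a constant factor in every step. A margin of order $\varepsilon$ therefore grows to constant size in $O(\log(1/\varepsilon))$ steps, after which Lemma 10 provides a way back.

We allow time-varying errors,
$$x_{t+1}=h(z_t)+g_t(z_t),\qquad x_0=0.\tag{9}$$
The filter receives a plan $\bar z$ and bounds
$$d_t\ge\|h(\bar z_t)+g_t(\bar z_t)-\bar x_{t+1}\|,\qquad t\ge0.\tag{10}$$

*Constants.* Decrease $\eta_1$ so that $\varphi_i(0)<-\eta_1$ for all $i$. Set
$$\bar V=V+1,\qquad b=\frac{1-\sqrt a}{20LM},\qquad n=\max\{n_2,\lceil2V/b\rceil\}.$$
Choose $\rho<1$ and $\bar\theta>0$ with
$$\rho\ge\max\{1/2,\sqrt a\},\qquad V(\rho^{-1}-1)\le b,\qquad L\bar V^2\bar\theta\le\min\{b,\eta_1,r_0\}.$$
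Let $\eta=\frac14\min\{\eta_1,\eta_2,b\bar\theta\}$ and $T_0=n+n_0(\eta)$. Note that $\bar V\bar\theta\le1$ and $\eta\bar V\le b$. For $T\ge T_0$, put $T'=T-n_0(\eta)\ge n$.

*Direction.* The variation in Lemma 8 may depend on the distant future. We remove this dependence by averaging over windows, as in averaging fixed horizon control [20]. Let $v^s$ be the least-norm solution of (5) restricted to the times $s,\dots,s+n$, and define
$$v_t=\frac1n\sum_{s=t-n+1}^tv_t^s.\tag{11}$$
This sequence satisfies both inequalities in (5), and
$$\|(\mathcal Dv)_t\|=\tfrac1n\|E(v_{t+1}^{t+1}-v_{t+1}^{t-n+1})\|\le2V/n\le b.\tag{12}$$

*Margin.* For bounds $d_k\le4\eta$, define
$$\theta_t=\max\Big\{\rho^{T'}\bar\theta,\ \max_{0\le k<t+T'}\rho^{|t-k|}d_k/b\Big\}.\tag{13}$$
Since $d_k/b\le\bar\theta$, including the indices $k\ge t+T'$ would not change this value. Consequently,
$$d_t/b\le\theta_t\le\bar\theta,\qquad\rho\le\theta_{t+1}/\theta_t\le\rho^{-1}.\tag{14}$$

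*Feedback.* Each newly observed error starts its own response, as in disturbance-feedback MPC [21].

> **Algorithm 1: Safety filter.** For $t=0,1,\dots$:
>
> 1. Compute $v_t$ and $\theta_t$ from (11) and (13).
> 2. Measure $x_t$ and set $\xi_t=x_t-E\big(\bar z_t+\theta_tv_t+\sum_{0\le k<t}e_t^k\big)$.
> 3. Let $e^t$ be the response to $\xi_t$ at time $t$, and set $e_t=\sum_{0\le k\le t}e_t^k$.
> 4. Apply the input component of $\bar z_t+\theta_tv_t+e_t$.

The input at time $t$ uses $\bar z_k$ only for $k\le t+T'$, and $d_k$ only for $k<t+T'$.

**Theorem 11.** *Let Assumptions 1 and 4 hold, and let the system be normal. Let $T\ge T_0$, and let $\bar z$ be an $\eta$-plan that rests until $T$. Suppose that each $g_t$ is bounded by $\eta$ and $\eta$-Lipschitz on $\mathcal Z$, and that (10) holds with $d_t\le4\eta$. Then Algorithm 1 is safe for (9), has safety horizon $T$, and satisfies*
$$\|z_t-\bar z_t\|\le C\max\Big\{\rho^T,\ \sup_{k\ge0}\rho^{|t-k|}d_k\Big\}\qquad\text{for all }t\ge0.\tag{15}$$
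*The constants $\eta$, $\rho$, $T_0$ and $C$ depend only on $h$, the constraints, $\mathcal Z_0$ and $r_0$.*

*Proof.* We first prove safety and the bound $\|z_t-\bar z_t\|\le\bar V\theta_t$ for the larger class of $2\eta$-plans that rest until $n$. By construction,
$$z_t=\bar z_t+\theta_tv_t+e_t,\qquad Ee_{t+1}=J_te_t+\xi_{t+1}.$$
We show by induction that $\|\xi_t\|\le10b\theta_t$. On the windows that define $v_0$ the plan vanishes, so their least-norm solutions are zero. Hence $v_0=0$ and $\xi_0=0$.

Assume the bound up to time $t$. By Lemma 7, (14) and $a/\rho\le\sqrt a$,
$$\|e_t\|\le10bM\theta_t\sum_{j\ge0}(a/\rho)^j\le\frac{\theta_t}{2L}.$$
Therefore $\|z_t-\bar z_t\|\le\bar V\theta_t\le1$.

If $\varphi_i(\bar z_t)<-\eta_1$, then $\varphi_i(z_t)\le-\eta_1+L\bar V\bar\theta\le0$. Otherwise, Taylor's theorem and the inward inequality give
$$\varphi_i(z_t)\le\varphi_i(\bar z_t)-\theta_t+L\|e_t\|+\tfrac12L\bar V^2\theta_t^2\le-\tfrac12(1-b)\theta_t\le0.$$
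Thus $z_t\in\mathcal Z$. Substituting the dynamics yields
$$\begin{aligned}\xi_{t+1}={}&[h(\bar z_t)+g_t(\bar z_t)-\bar x_{t+1}]+[g_t(z_t)-g_t(\bar z_t)]\\&+[h(z_t)-h(\bar z_t)-J_t(z_t-\bar z_t)]-\theta_t(\mathcal Dv)_t-(\theta_{t+1}-\theta_t)Ev_{t+1}.\end{aligned}$$
The five terms have norms at most
$$d_t,\qquad\eta\bar V\theta_t,\qquad\tfrac12L\bar V^2\theta_t^2,\qquad b\theta_t,\qquad V(\rho^{-1}-1)\theta_t.$$
Each is at most $b\theta_t$. Hence $\|\xi_{t+1}\|\le5b\theta_t\le10b\theta_{t+1}$, which completes the induction. The bound (15) follows from (13).

It remains to exhibit the safety trajectory at time $t$. Keep the plan up to time $t+T'$, continue to the origin by Lemma 10, and stay there. The result is a $2\eta$-plan that rests until $n$ and vanishes from time $t+T$ on. For $k\ge t+T'$, replace $d_k$ by $4\eta$, which satisfies (10) because $\|g_k\|\le\eta$.

On these modified data, Algorithm 1 produces the same inputs up to and including time $t$. By the first part of the proof, it satisfies the constraints and achieves $\|x_k\|\le\bar V\bar\theta\le r_0$ for all $k\ge t+T$. This holds for all errors that satisfy the hypotheses. ∎

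We can now prove the dichotomy.

**Theorem 12.** *Let Assumptions 1 and 4 hold, and consider $x_{t+1}=h(z_t)+w_t$ with $x_0=0$ and $\|w_t\|\le\varepsilon$.*

*(a) If the system is normal, there is $C$ such that the following holds for all sufficiently small $\varepsilon>0$ and some $T\le C\log(1/\varepsilon)$. A safe controller with safety horizon $T$ follows every $\varepsilon$-plan that rests until $T$ with*
$$\sup_{t\ge0}\|z_t-\bar z_t\|\le C\varepsilon.$$
*It sees the plan only $T$ steps ahead and does not know $w$ in advance.*

*(b) If the system is not normal, there is $c>0$ such that the following holds for all $\varepsilon>0$ and all $T$. There are an $\varepsilon$-plan that rests until $T$ and errors $w$ for which no trajectory in $\mathcal Z$ satisfies*
$$\sup_{t\ge0}\|z_t-\bar z_t\|\le c\sqrt\varepsilon.$$

*In particular, the conclusion of (a) holds if and only if the system is normal.*

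*Proof.* For (a), let $\varepsilon\le\eta$. Apply Theorem 11 with $g_t\equiv w_t$, $d_t=2\varepsilon$, and the least $T\ge T_0$ with $\rho^T\le\varepsilon$.

For (b), let $(\lambda,\nu)$ be a bounded abnormal multiplier along a limit trajectory $z^*$. Put $c=(L(1+2Q))^{-1/2}$ and $w_t^*=\varepsilon\lambda_t/\|\lambda_t\|$, with $w_t^*=0$ where $\lambda_t=0$.

Suppose that a two-sided sequence $y$ in $\mathcal Z$ satisfies $Ey_{t+1}=h(y_t)+w_t^*$, and that $v=y-z^*$ has $\Delta=\sup_t\|v_t\|\le c\sqrt\varepsilon$. By Taylor's theorem,
$$\|(\mathcal Dv)_t-w_t^*\|\le\tfrac12L\Delta^2,\qquad\nabla\varphi_i(z_t^*)^\top v_t\le\tfrac12L\Delta^2\ \text{ if }\varphi_i(z^*_t)=0.$$
Identity (3) then gives
$$\sum_{t=j}^k\Big[\varepsilon\|\lambda_t\|-\tfrac12L\Delta^2(\|\lambda_t\|+\|\nu_t\|_1)\Big]\le\Delta(\|\lambda_{j-1}\|+\|\lambda_k\|).$$
Using (4) and $L(1+2Q)\Delta^2\le\varepsilon$, we obtain
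$$\frac\varepsilon2\sum_{t=j}^k\|\lambda_t\|\le(\Delta+\varepsilon)(\|\lambda_{j-1}\|+\|\lambda_k\|).$$
The right side is bounded, so $\lambda$ is summable. The right side then tends to zero as $j\to-\infty$ and $k\to\infty$, which forces $\lambda=0$. So no such $y$ exists.

Finally, $z^*$ is the pointwise limit of shifts $(\bar z^j_{t+k_j})_t$ of $\varepsilon$-plans $\bar z^j$. By delaying these plans, we may assume that they rest until $T$ and that $k_j\to\infty$. Pair $\bar z^j$ with the errors $w_t=w^*_{t-k_j}$. If every pair admitted a trajectory in $\mathcal Z$ within $c\sqrt\varepsilon$ of its plan, a subsequence of the shifted trajectories would converge to a sequence $y$ as above. Hence some pair admits none. ∎

## VII. Safe Reinforcement Learning with Two Horizons

By (15), the filter's total correction is proportional to the total error of the plan, up to $\rho^T$ per step. The planner can therefore account for safety through a linear penalty.

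**Assumption 13.** The hypotheses of Lemma 6 hold. On $\mathcal Z$, the error $g$ is bounded by $\kappa$ and $\kappa$-Lipschitz, with $\kappa$ as defined below. From every state in $\mathcal X_{\rm safe}$, a backup controller keeps the true system in $\mathcal Z_0$ and drives $z_t$ to zero.

### A. Performance trajectory planning

Summing (15) gives a constant $C_0$, independent of $N$ and $T$, with
$$\sum_{t<N}\|z_t-\bar z_t\|\le C_0\Big(N\rho^T+1+\sum_{t<N}d_t\Big).\tag{16}$$
We set $\Lambda=2C_0$ and $\kappa=\min\{\eta/2,\ 1/(4C_0\sqrt p)\}$. Neither depends on $N$, $T$, $H$ or the task.

We combine the confidence intervals with the Lipschitz bound by defining
$$\begin{aligned}g^+_{n,j}(z)&=\min_{z'\in\mathcal Z}\big[\mu_{n,j}(z')+\beta_n\sigma_n(z')+\kappa\|z-z'\|\big],\\ g^-_{n,j}(z)&=\max_{z'\in\mathcal Z}\big[\mu_{n,j}(z')-\beta_n\sigma_n(z')-\kappa\|z-z'\|\big],\end{aligned}$$
where $n$ now counts measurements. Let $\hat f_n=h+(g_n^++g_n^-)/2$ and $W_n=\|g_n^+-g_n^-\|/2$. In the spirit of optimistic planning [22], we charge only the part of a defect that uncertainty cannot explain:
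$$\ell_n(z,x')=\max\{0,\ \|x'-\hat f_n(z)\|-W_n(z)\}.$$
On the event of Lemma 6, we have $g_n^-\le g\le g_n^+$ on $\mathcal Z$. Hence, for $z,z'\in\mathcal Z$,
$$\ell_n(z,x')\le\|x'-f(z)\|\le\ell_n(z,x')+2W_n(z),\tag{17}$$
$$W_n(z)\le\sqrt p\,\big(\beta_n\sigma_n(z')+\kappa\|z-z'\|\big).\tag{18}$$

We divide time into blocks of length $H\ge T$. The plan for block $j$ solves
$$\begin{aligned}\text{minimize}\quad&\sum_{t=jH}^{(j+1)H-1}\big[c_t(\bar z_t)+\Lambda\ell_n(\bar z_t,\bar x_{t+1})\big]\\\text{subject to}\quad&\bar z_t\in\mathcal Z_0,\quad\|\bar x_{t+1}-h(\bar z_t)\|\le\eta,\quad\bar z_{jH}=\bar z_{(j+1)H}=0.\end{aligned}\tag{19}$$
The zero sequence is feasible, and a minimizer exists by compactness.

> **Algorithm 2: Safe reinforcement learning.**
>
> 1. In block $0$, use the zero plan and the prior model $n=0$.
> 2. For $j\ge1$, solve (19) at time $jH-T$, using the $n=jH-T$ measurements available then.
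> 3. With the model used for the block of $t$, set $d_t=\min\{2\eta,\ \ell_n(\bar z_t,\bar x_{t+1})+2W_n(\bar z_t)\}$.
> 4. Run Algorithm 1 throughout, and record a noisy measurement of $g(z_t)$ in every step.

The algorithm needs the costs at most $2H$ steps ahead, and the system is never reset externally.

### B. Safety and regret

**Theorem 14.** *Let Assumptions 1, 4 and 13 hold, and let the system be normal. Let $H\ge T\ge T_0$, and let (19) be solved globally. With probability at least $1-\delta$, Algorithm 2 is safe for all time, has safety horizon $T$, and satisfies for every $N$*
$$R_N\le C\Big(N\rho^T+\frac NH+H+\bar\beta_N\big(\sqrt{N\gamma_N}+H\gamma_N\big)\Big).\tag{20}$$
*Here $\bar\beta_N=B+R\sqrt{2\gamma_N+2\log(p/\delta)}$, and $C$ depends only on $h$, the constraints, $\mathcal Z_0$ and $r_0$.*

*Proof.* We work on the event of Lemma 6. The blocks form an $\eta$-plan that rests until $T$. Its defects with respect to $f$ are at most $\eta+\kappa\le2\eta$, so (17) shows that the bounds $d_t$ are valid. Theorem 11 applies to the realized plan and gives the first two claims.

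Let $D$ be the diameter of $\mathcal Z$. At an additive cost $DH$, we may assume that $H$ divides $N$. Let $n(t)$ be the index of the model used for time $t$, so that $t-2H\le n(t)\le t$. We abbreviate
$$P=\sum_{t<N}\ell_{n(t)}(\bar z_t,\bar x_{t+1}),\qquad S=\sum_{t<N}\sigma_{n(t)}(z_t),\qquad\Delta=\sum_{t<N}\|z_t-\bar z_t\|.$$

*Planning.* Fix a trajectory $z^\circ$ as in (2). Once it reaches $\mathcal X_{\rm safe}$ at a time $t\ge N$, continue it with the backup controller until $\|h(z_t^\circ)\|\le\kappa$, and then by zeros. Delayed by one step, this is an $\eta/2$-plan.

Put $n_1=n_0(\eta/2)$. If $H\ge2n_1$, Lemma 10 gives a feasible point of (19) that joins $z^\circ$ in $n_1$ steps, follows it, and returns to the origin in the last $n_1$ steps. By (17), its penalty vanishes while it follows $z^\circ$. Each other step costs at most $D+2\Lambda\eta$ more than $z^\circ$. If $H<2n_1$, the zero sequence has no larger total excess. Adding block $0$, we obtain
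$$\sum_{t<N}c_t(\bar z_t)+\Lambda P\le\sum_{t<N}c_t(z_t^\circ)+(D+2\Lambda\eta)(2n_1N/H+H).\tag{21}$$

*Filtering.* Apply (18) with $z=\bar z_t$ and $z'=z_t$, and substitute into (16):
$$\Delta\le C_0\big(N\rho^T+1+P+2\sqrt p\,\bar\beta_NS+2\sqrt p\,\kappa\Delta\big).$$
Since $2C_0\sqrt p\,\kappa\le1/2$, it follows that
$$\Delta\le\Lambda\big(N\rho^T+1+P+2\sqrt p\,\bar\beta_NS\big).\tag{22}$$
The incurred cost is at most $\sum_{t<N}c_t(\bar z_t)+\Delta$. When we add (21) and (22), the terms $\Lambda P$ cancel. It remains to bound $S$.

*Learning.* We handle the delay with the variance ratio bound of [23]. The GP update and the Cauchy–Schwarz inequality give
$$\sigma_{t+1}^2(z)\ge\frac{\sigma_t^2(z)}{1+\sigma_t^2(z_t)},\qquad I_{t+1}-I_t=\tfrac12\log(1+\sigma_t^2(z_t)).$$
Hence $\sigma_{n(t)}(z_t)\le\exp(I_t-I_{n(t)})\,\sigma_t(z_t)$.

Each increment of $I$ occurs in at most $2H$ of the differences $I_t-I_{n(t)}$. So at most $2H\gamma_N$ of these differences exceed one, and at those times we use $\sigma\le1$. Moreover, $s\le2\log(1+s)$ on $[0,1]$ gives $\sum_{t<N}\sigma_t^2(z_t)\le4\gamma_N$. Therefore
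$$S\le2H\gamma_N+6\sqrt{N\gamma_N},$$
which proves (20). ∎

For the squared exponential kernel, $\gamma_N$ is polylogarithmic in $N$ [24]. Taking the least $T\ge T_0$ with $\rho^T\le1/N$, and $H=\max\{T,\lceil\sqrt N\rceil\}$, gives
$$R_N=\tilde O(\sqrt N)\qquad\text{with}\qquad T=O(\log N).$$

**Remark 15.** Some threshold on $g$ is necessary for the benchmark (2). Take $h=0$, $\mathcal Z=[-1,1]\times([-1,1]\cup[3,5])$ and $c_t=-u$. This system is normal, since varying the input alone gives inward variations. Compare $g=0$ with a smooth compactly supported error that vanishes for $|u|\le1$ and equals $2$ on $[-1,1]\times[3,5]$. Both lie in a ball of a Matérn RKHS, and they produce the same data while $|u|\le1$. A learner that is safe with probability $1-\delta$ for both must keep $|u_t|\le1$ forever with at least that probability. Under $g=0$, its regret is then at least $4N$.

## VIII. Practical Considerations

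### A. Choosing the horizon

By (15), it is enough to choose $T$ so that $\rho^T$ is comparable to the model error. Each halving of the error then calls for a constant number of additional steps. A longer horizon never worsens this bound. The filter also never has to switch to its safety trajectory, because it slows its approach to the constraints in advance.

### B. Computation and limitations

The optimization in the filter is one convex program per step, whose size does not depend on $T$. Problem (19) is nonconvex. Global optimality is needed only for the regret bound, and any feasible solution preserves safety.

The constants depend only on known objects, but they come from compactness arguments. We give no general formula for them, and $\kappa$ may be small. We also do not claim that normality is generic. In the next section we verify it directly with Corollary 9.

## IX. Examples

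### A. Linear systems and robots

**Example 16 (linear systems).** Let $h$ be linear and stabilizable, and let the $\varphi_i$ in Assumption 1 be convex. Along any trajectory, $v_t=-z_t$ solves the linearized system. At an active constraint, convexity gives $\nabla\varphi_i(z_t)^\top v_t\le\varphi_i(0)<0$. A multiple of $v$ is an inward variation, so the system is normal.

**Example 17 (robots among obstacles).** Consider the Euler discretization
$$y_{t+1}=y_t+\tau e^{s_t}\omega_t,\qquad\omega_{t+1}=\omega_t+\tau e^{s_t}\mathsf M(y_t)^{-1}\big(u_t-\mathsf C(y_t,\omega_t)-\mathsf G(y_t)\big).$$
The coefficients are smooth, $\mathsf M$ is invertible, $\mathsf C$ is homogeneous quadratic in $\omega$, and $\mathsf G(0)=0$. The additional input $s_t\in[-1,1]$ adjusts the sampling period. Plans, and the benchmark (2), use the nominal period: $\mathcal Z_0=\mathcal Z\cap\{s=0\}$.

The constraints on $y$ may have any shape allowed by Assumption 1. The constraints on $\omega$ and on $u$ are convex. We require that $\mathsf G(y)$ satisfies the torque constraints strictly at every admissible $y$. The linearization is controllable in two steps, so Assumption 4 holds.

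To show normality, we combine two variations. First, let $\zeta_t$ be the least-norm convex combination of the active configuration gradients, and set $\delta y_t=-\zeta_t/\|\zeta_t\|^2$. If none is active, set $\delta y_t=0$. This sequence is bounded and inward for the configuration constraints. Solving the linearized equations for $\delta\omega_t$ and $\delta u_t$, with $\delta s_t=0$, gives a bounded solution $v^{(1)}$.

Second, we use the dynamic scaling of Hollerbach [25]. For $\alpha>0$, the map
$$(y,\omega,u,s)\mapsto\big(y,\ \alpha\omega,\ \mathsf G(y)+\alpha^2(u-\mathsf G(y)),\ s-\log\alpha\big)$$
sends trajectories to trajectories. Differentiating at $\alpha=1$ shows that
$$v_t^{(2)}=\big(0,\ -\omega_t,\ -2(u_t-\mathsf G(y_t)),\ 1\big)$$
solves the linearized system. By convexity and compactness, it is uniformly strictly inward for active velocity and torque constraints. It does not move $y$, and the constraints on $s$ are inactive. So $v^{(1)}+Kv^{(2)}$ is an inward variation for large $K$, and the system is normal.

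### B. Inverted pendulum

**Example 18.** Consider
$$\vartheta_{t+1}-2\vartheta_t+\vartheta_{t-1}=\tau^2(\sin\vartheta_t+u_t)$$
with state $(\vartheta_t,\vartheta_{t-1})\in[-\pi/2,\pi/2]^2$ and $|u_t|\le u_{\max}$. The linearization
$$\delta\vartheta_{t+1}-(2+\tau^2\cos\vartheta_t)\,\delta\vartheta_t+\delta\vartheta_{t-1}=\tau^2\delta u_t\tag{23}$$
is controllable in two steps. *The system is normal if and only if $u_{\max}\ne1$.*

If $u_{\max}<1$, evaluate the dynamics at times where a two-sided safe trajectory approaches its supremum or infimum. This gives $|\sin\vartheta_t|\le u_{\max}$ for all $t$. So the angle constraints are inactive, and $\cos\vartheta_t$ is bounded away from zero. Take $\delta u_t=-u_t/u_{\max}$. Solving (23) for $\delta\vartheta_t$ defines a contraction on bounded sequences, and its fixed point completes an inward variation.

If $u_{\max}>1$, take $\delta\vartheta_t=-\vartheta_t$ and $\delta u_t=-u_t-(\sin\vartheta_t-\vartheta_t\cos\vartheta_t)$. This solves (23). The expression in parentheses has modulus at most one, so a multiple of this solution is inward.

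If $u_{\max}=1$, the constant sequence $\vartheta=\pi/2$, $u=-1$ is a limit trajectory, because plans can move slowly through equilibria to reach it and return. An inward variation would have $\delta u_t\ge1$. By (23), the second differences of $\delta\vartheta$ would be at least $\tau^2$, which no bounded sequence allows.

*At $u_{\max}=1$, the exponential dependence on $T$ also fails, even for $g=0$.* Suppose that $|\vartheta|\le\pi/4$ on $\mathcal X_{\rm safe}$ and that $\tau T\ge2$. Use the cost $y_t=\pi/2-\vartheta_t\ge0$, which obeys
$$y_{t+1}-2y_t+y_{t-1}\le\tau^2y_t^2/2.$$
Put $Y=(\tau T)^{-2}\le1/4$. If $y_t$ and $y_{t-1}$ are both at most $Y/(4T)$, induction gives for $1\le k\le T$
$$y_{t+k}\le\frac{(k+1)Y}{4T}+\frac{k(k+1)}2\cdot\frac{\tau^2Y^2}2\le Y,$$
so no return in $T$ steps exists. A controller with safety horizon $T$ therefore has $\max\{y_t,y_{t-1}\}>Y/(4T)$ at all times. The benchmark can move slowly to any equilibrium with small $y>0$, stay there, and return. Hence
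$$\liminf_{N\to\infty}R_N/N\ge\frac1{8\tau^2T^3}.$$

### C. Lower bounds on the two horizons

The last two systems have $g=0$ and are normal by Example 16.

**Example 19 (safety horizon).** Let $x_{t+1}=2x_t+u_t$ with $|x|,|u|\le1$, $\mathcal X_{\rm safe}=[-1/2,1/2]$ and $c_t=-x$. Since $1-x_{t+1}\le2(1-x_t)$, a safety horizon $T$ forces $x_t\le1-2^{-T-1}$. The benchmark can reach any $x\in(0,1)$ in one step, stay there, and return later. So
$$R_N\ge(N-1)2^{-T-1},$$
and regret $\tilde O(\sqrt N)$ requires $T=\Omega(\log N)$.

**Example 20 (performance horizon).** This is a version of the classical ski-rental argument. Let $x_{t+1}=x_t+u_t$ with $|x|\le1$ and $|u|\le2$, and let a safe controller see the costs $H$ steps ahead. In each period $k=0,\dots,2H+2$, draw an independent fair bit $\varsigma$ and set $3c_k=|u|+\psi_k(x)$, where
$$\psi_0=\psi_{2H+2}=|x|,\qquad\psi_k=\frac{|x-1|}{2H}\ \ (1\le k\le2H),\qquad\psi_{2H+1}=2\varsigma|x-1|.$$
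Costs after the last complete period are zero. Before division by three, the benchmark pays at most $1+\varsigma$ per period.

Let $y=\max\{0,x_1,\dots,x_H\}$, which is independent of $\varsigma$, and let $y'=\max\{0,x_1,\dots,x_{2H+1}\}\ge y$. The controller pays at least
$$2y'+\tfrac12(1-y)+\tfrac12(1-y')+2\varsigma(1-y').$$
Its excess is at least $y$ if $\varsigma=0$, and at least $(1-y)/2$ if $\varsigma=1$. The mean is at least $1/4$. So for some cost sequence, the expected regret is at least $\lfloor N/(2H+3)\rfloor/12$.

## X. Conclusion

For smooth, stabilizable nonlinear systems with regular compact constraints, the absence of bounded abnormal multipliers decides whether plans can be followed safely at a cost proportional to the model error. When they can, a logarithmic safety horizon suffices. When they cannot, no horizon improves on the square root of the error.

In the normal case, with a sufficiently accurate prior model and global planning, this yields a safe learner that competes with every safe trajectory that eventually returns. It also gives a precise form to the separation of time scales proposed in [1]. Apart from the cost of learning, a loss of $\varepsilon$ per step needs a safety horizon of only $O(\log(1/\varepsilon))$, while time-varying tasks can require a performance horizon of order $1/\varepsilon$.
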